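# Quasi-Newton Piecewise SQP without a Common Multiplier Can Be Linearly Convergent or Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear mathematical programs with complementarity constraints, the superlinear convergence theory of piecewise sequential quadratic programming assumes that all branches at the solution share one multiplier. We prove a converse. Suppose the branch multiplier sets at a point are nonempty, bounded and not all equal, and the active gradients leave at least two degrees of freedom. Then there is a problem with quadratic functions, the same first-order data and positive definite Hessians of the Lagrangean on which the BFGS and DFP versions have runs that converge only linearly. These runs start arbitrarily near the solution with an exact branch Hessian. The same conclusion holds for the version with exact Hessians. We also give a problem in ten variables, with a unique multiplier and a positive definite Hessian on each branch, on which all three versions are unstable: they leave a fixed neighbourhood of the solution from an open set of initial data that accumulates at the solution.

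**Key Words.** Complementarity constraints, MPCC, piecewise sequential quadratic programming, quasi-Newton method, common multiplier, linear convergence, instability.

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}\min & f(z)\\ \text{subject to} & g(z)\ge 0,\quad h(z)=0,\\ & 0\le F(z)\ \perp\ G(z)\ge 0,\end{array}\tag{1}
$$

where $z\in\Re^N$, all functions are smooth, and $F$ and $G$ have $m$ components. A familiar special case is $z=(x,y)$ with $G(z)=y$.

The feasible set is a union of branches, each obtained by deciding which member of every pair $(F_i,G_i)$ vanishes. Piecewise sequential quadratic programming (PSQP) [8, 9, 12] sets the currently smaller member of each pair to zero and takes one SQP step on that branch. Jiang and Ralph [4] introduced a quasi-Newton version, QN-PSQP, which carries a single matrix from branch to branch. They proved local superlinear convergence for BFGS and DFP when the Hessian of the Lagrangean is positive definite and

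- (a) each branch at the solution has exactly one multiplier;
- (b) this multiplier is the same for all branches.

Conditions (a) and (b) form their MPCC strict Mangasarian–Fromovitz constraint qualification (MPCC-SMFCQ). Condition (a) is the usual hypothesis for SQP on one nonlinear program [1]. Condition (b) is what justifies using a single matrix. Neither is needed for affine constraints [4, 12], so it is natural to ask whether (b) can be weakened in general.

The later local theory known to us keeps (b) for nonlinear constraints. The Newton methods of Izmailov and Solodov [3] and of Harder, Mehlitz and Wachsmuth [2] are analysed under the MPCC linear independence condition, which implies (a) and (b) at a local minimizer. Nurkanović [10] analyses SQP with complementarity-constrained subproblems at strongly stationary points, under that condition or an SMFCQ.

The closest negative results concern other mechanisms. Wright [16] showed that SQP can lose its fast rate on a nonlinear program with nonunique multipliers, which is a failure of (a). The example of Leyffer and Munson discussed in [10] concerns attraction to a point that is not strongly stationary. The DFP counterexample in [7] concerns line searches in unconstrained minimization.

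The aim of this paper is to show that (b) cannot be removed. Our first result, Proposition 4.1, applies to *every* set of first-order data that satisfies (a), violates (b) and leaves two degrees of freedom. For each such set, suitable second-order terms make the convergence exactly linear, although the branch Hessians are positive definite and arbitrarily close to each other. So among problems (1) with (a) and two degrees of freedom, no first-order condition weaker than the MPCC-SMFCQ guarantees superlinear convergence. The result extends to bounded multiplier sets if ties between branches are broken suitably.

Our second result, Proposition 5.1, is an example satisfying (a) in which the iterates are repelled from the solution. Both results cover the whole convex Broyden class as well as exact Hessians. As in [4], all steps have unit length.

Section 2 recalls the decomposition and the algorithm. Section 3 relates the algorithm to a recurrence in the plane. Section 4 proves the general lower bound and Section 5 gives the unstable example. Two computations are deferred to the Appendix.

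Norms are Euclidean or spectral. The *slope* of $(a,b)\in\Re^2$ is $b/a$ and its *co-slope* is $a/b$. A subscript $+$ marks the next iterate, and superscripts as in $B^{uw}$ mark blocks of a matrix.

## 2 Preliminaries

### 2.1 Branches and multipliers

For $J\subseteq\{1,\dots,m\}$, *branch* $J$ is obtained from (1) by replacing the complementarity constraints with

$$F_i(z)=0\le G_i(z)\quad(i\in J),\qquad F_i(z)\ge0=G_i(z)\quad(i\notin J).$$

Let $\mathcal A(z)$ be the family of sets $J$ such that $F_i(z)\le G_i(z)$ for $i\in J$ and $F_i(z)\ge G_i(z)$ for $i\notin J$.

Fix a feasible point $z^*$ and let $\beta=\{i:F_i(z^*)=G_i(z^*)=0\}$. The *first-order data* are the values and first derivatives at $z^*$ of the functions in (1). Collect in a vector $c$ the constraint functions that vanish at $z^*$, and put

$$C=c'(z^*),\qquad \gamma=\nabla f(z^*).$$

Near $z^*$, a branch $J\in\mathcal A(z^*)$ has the form $c(z)\in S_J$, where $S_J$ is a product of copies of $\{0\}$ and $[0,\infty)$. With $S_J^*$ the dual cone, its multiplier set is

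$$\Lambda_J=\{\lambda\in S_J^*: C^T\lambda=\gamma\}.$$

The remaining constraints will be inactive in all our subproblems, so we write the Lagrangean as $L(z,\lambda)=f(z)-\lambda^Tc(z)$. A *branch Hessian* is a matrix $\nabla^2_{zz}L(z^*,\lambda)$ with $\lambda\in\Lambda_J$ and $J\in\mathcal A(z^*)$.

### 2.2 The algorithm

The convex Broyden class consists of the updates

$$
\mathcal B_\phi(B,d,t)=B-\frac{Bdd^TB}{d^TBd}+\frac{tt^T}{t^Td}+\phi\,(d^TBd)\,\pi\pi^T,\qquad \pi=\frac{t}{t^Td}-\frac{Bd}{d^TBd},\tag{2}
$$

with $0\le\phi\le1$. BFGS is $\phi=0$ and DFP is $\phi=1$. The new matrix maps $d$ to $t$. It is positive definite if $B$ is positive definite and $t^Td>0$.

**Algorithm: QN-PSQP**

**Step 1.** Take $z^0$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 2.** Select $J\in\mathcal A(z^k)$.

**Step 3.** Minimize $\nabla f(z^k)^Td+\frac12d^TB_kd$ subject to the constraints of branch $J$ linearized at $z^k$. Let $d^k$ be the solution and $\lambda^{k+1}$ a multiplier.

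**Step 4.** Set $z^{k+1}=z^k+d^k$ and $B_{k+1}=\mathcal B_{\phi_k}(B_k,d^k,t^k)$, where $\phi_k\in[0,1]$ and
$$t^k=\nabla_zL(z^{k+1},\lambda^{k+1})-\nabla_zL(z^k,\lambda^{k+1}).$$
Increase $k$ and return to Step 2.

PSQP uses $B_{k+1}=\nabla^2_{zz}L(z^{k+1},\lambda^{k+1})$ instead.

For comparison we recall Proposition 6.2 of [4], for data with Lipschitz second derivatives. Suppose the MPCC-SMFCQ holds and the branch Hessian is positive definite. If $z^0$ and $B_0$ are close enough to $z^*$ and that Hessian, then the BFGS and DFP iterates converge Q-superlinearly, whatever choices are made in Step 2. The result is stated for $G(x,y)=y$, but its proof works branch by branch and does not use this form. We do not rely on it below.

## 3 Quasi-Newton Steps in the Plane

Our examples reduce to two variables, a setting that Powell [11] used to study BFGS and DFP on a fixed quadratic. Here the quadratic changes with the branch.

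Let $A$ and $B$ be positive definite $2\times2$ matrices and let $0\ne u\in\Re^2$. The *planar step with Hessian $A$* is

$$
s=-B^{-1}Au,\qquad u_+=u+s=B^{-1}(B-A)u,\qquad B_+=\mathcal B_\phi(B,s,As).\tag{3}
$$

It commutes with scaling of $u$, so it acts on *states* $(\Re u,B)$ consisting of a line and a matrix.

**Lemma 3.1** *Fix $M\ge1$ and write $z=(u,w)$ with $0\ne u\in\Re^2$. Consider an iteration of QN-PSQP in which*

$$\|B\|\le M,\qquad B^{uu}\succeq I/M,\qquad \|w\|,\ \|w_+\|\le M\|u\|^2 .$$

*Suppose that $L(\cdot,\lambda_+)$ equals $\frac12u^T\tilde Au+\frac12\|w\|^2$ plus an affine function of $w$, where $\|\tilde A-A\|\le M\|u\|$ and $I/M\preceq A\preceq MI$. Then, for small $\|u\|$ and with constants depending only on $M$:*

(i) *the pair $(u_+/\|u\|,B_+^{uu})$ is within $O(\|u\|)$ of the result of the planar step with Hessian $A$ from $(u/\|u\|,B^{uu})$;*

(ii) *$B_+^{ww}\preceq B^{ww}+O(\|u\|)I$.*

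**Proof.** The $u$-rows of the optimality conditions of the subproblem are
$$B^{uu}(u_+-u)+B^{uw}(w_+-w)+\tilde Au=0.$$
With $s=-(B^{uu})^{-1}Au$, this gives $d=(s,0)+O(\|u\|^2)$ and $t=(As,0)+O(\|u\|^2)$. Formula (2) is unchanged when $d$ and $t$ are divided by $\|u\|$, and its denominators are then bounded away from zero. Hence
$$B_+=\mathcal B_\phi\big(B,(s,0),(As,0)\big)+O(\|u\|).$$
The $uu$-block of the first term is the planar update. Its $ww$-block is $B^{ww}-(1-\phi)B^{wu}ss^TB^{uw}/(s^TB^{uu}s)\preceq B^{ww}$. □

Given a finite cycle of Hessians, call a compact set $\mathcal K$ of states a *trap* if the corresponding planar steps never produce $u=0$ and together map $\mathcal K$ into its interior, for all choices of the parameters $\phi\in[0,1]$.

**Remark 3.1** Traps tolerate small errors. Suppose the cycle is repeated from a state within $\delta$ of $\mathcal K$, with an error of at most $\delta$ in $(u_+/\|u\|,B_+)$ at each step. The planar steps are locally Lipschitz, and the image of $\mathcal K$ over all parameters is a compact subset of its interior. So for small $\delta$ the state lies in $\mathcal K$ after every cycle. Within each cycle it stays within $O(\delta)$ of an exact cycle starting in $\mathcal K$.

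## 4 Loss of Superlinear Convergence

The following assumptions involve only the first-order data.

**Assumption 1** For every $J\in\mathcal A(z^*)$, the set $\Lambda_J$ is nonempty and bounded.

**Assumption 2** The sets $\Lambda_J$, $J\in\mathcal A(z^*)$, are not all equal.

**Assumption 3** $\dim\ker C\ge2$.

Assumption 1 says that $z^*$ is stationary and satisfies the Mangasarian–Fromovitz condition on each branch. Under it, Assumption 2 holds whenever there is no common multiplier, that is, whenever $z^*$ is not strongly stationary. Assumption 3 is what we mean by two degrees of freedom.

**Proposition 4.1** *Let Assumptions 1–3 hold. There are constants $\kappa_1,\kappa_2>0$ and a positive definite matrix $B^*$ with the following property. For every sufficiently small $\varepsilon>0$ there is a problem (1), with functions of degree at most two and the same first-order data at $z^*$, such that:*

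(i) *$B^*$ is a branch Hessian, and every branch Hessian is $B^*+O(\varepsilon)$. In particular all of them are positive definite, and $z^*$ is a strict local minimizer.*

(ii) *There are points $z^0\ne z^*$ arbitrarily near $z^*$ from which QN-PSQP, with $B_0=B^*$ and any parameters $\phi_k\in[0,1]$, has a run satisfying*
$$
\kappa_1\varepsilon^{3/2}\ \le\ \frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}\ \le\ \kappa_2\,\varepsilon\qquad\text{for all }k\ge0.\tag{4}
$$

(iii) *If every branch has a unique multiplier, then (4) holds for every run from these initial data, however ties are broken in Step 2.*

*With a different choice of second-order terms, the same statements hold for PSQP.*

By (4), the convergence is not even R-superlinear.

The proof uses two lemmas. The first finds two branches whose subproblem solutions will differ along a single direction $v$.

**Lemma 4.1** *Let Assumptions 1 and 2 hold. There are two branches at $z^*$, numbered $0$ and $1$, that differ at every index of $\beta$, and vectors $\lambda^j\in\Lambda_j$, $\sigma^j\in S_j$ $(j=0,1)$ and $v\in\Re^N$, such that:*

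(i) *$\sigma^1-\sigma^0=Cv$, $\gamma^Tv=-1$, and $\lambda^j$ is the only element of $\Lambda_j$ orthogonal to $\sigma^j$.*

*For $i\in\beta$, exchange the names $F_i$ and $G_i$ if necessary so that $F_i=0$ on branch $0$. Put $\delta_i=\sigma^1_{F_i}+\sigma^0_{G_i}\ge0$. Then also:*

(ii) *If every $\Lambda_J$ is a singleton, $\lambda^j$ is the multiplier of every branch at $z^*$ that agrees with branch $j$ at the indices with $\delta_i>0$.*

**Proof.** Call two branches opposite if they differ at every index of $\beta$. A multiplier shared by opposite branches has nonnegative $F_i$- and $G_i$-components for all $i\in\beta$, so it belongs to every $\Lambda_J$. If opposite branches always had equal multiplier sets, all the sets would therefore coincide. By Assumption 2, some opposite branches have $\Lambda_0\ne\Lambda_1$.

These sets are distinct polytopes, so their support functions differ on an open set. Choose $q$ such that $\lambda^Tq$ has a unique minimizer $\lambda^j$ on each $\Lambda_j$ and the two minimum values differ. After renumbering and scaling, $(\lambda^1-\lambda^0)^Tq=1$.

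The dual of the linear program $\min\{\gamma^Td: q+Cd\in S_j\}$ is $\max\{-\lambda^Tq:\lambda\in\Lambda_j\}$. A solvable linear program has a strictly complementary pair of primal and dual solutions [15]. So there is a solution $d^{(j)}$ whose slack $\sigma^j=q+Cd^{(j)}$ is strictly complementary to $\lambda^j$.

Put $v=d^{(1)}-d^{(0)}$. Since $\gamma^Td^{(j)}=-q^T\lambda^j$, we have $\gamma^Tv=-1$. We also have $\lambda^T\sigma^j=(\lambda-\lambda^j)^Tq$ for $\lambda\in\Lambda_j$. This proves (i).

For (ii), let $\delta_i=0$. Strict complementarity gives $\lambda^0_{G_i}>0$. Let $\mu$ be the multiplier of the branch that differs from branch $0$ only at $i$. Points of the segment from $\lambda^0$ to $\mu$ that are close to $\lambda^0$ lie in $\Lambda_0$, so $\mu=\lambda^0$. Thus both $\lambda^0_{F_i}$ and $\lambda^0_{G_i}$ are nonnegative, and $\lambda^0$ meets the sign condition for either choice at $i$. The argument for $\lambda^1$ is the same. □

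The second lemma, proved in the Appendix, describes a cycle of six planar steps.

**Lemma 4.2** *Let $\eta>0$ be small, $\varepsilon=\eta^2$, $A_0=I$ and $A_1=I+\varepsilon\,\mathrm{diag}(1,2)$. The cycle $A_1,A_1,A_1,A_0,A_0,A_0$ has a trap containing the state with $u=(1,2\eta)$ and $B=I$. From any state in the trap:*

(i) *the six steps $s$ make angles $O(\eta)$ with the axes $e_1,e_1,e_2,e_2,e_2,e_1$, in that order;*

(ii) *each step satisfies $\eta^3/2<\|u_+\|/\|u\|<3\eta^2$.*

In this cycle, a step near $e_1$ is always followed by $A_1$ and a step near $e_2$ by $A_0$. We shall make Step 2 of the algorithm enforce this rule through the linearization error of the constraints.

**Proof of Proposition 4.1.**

*The problem.* By Assumption 1, $\ker C\subseteq\gamma^\perp$. Choose a basis of $\Re^N$ consisting of two vectors of $\ker C$, the vector $v$ of Lemma 4.1, and further vectors of $\gamma^\perp$. Let $(u,w,r)\in\Re^2\times\Re\times\Re^{N-3}$ be the corresponding coordinates of $z-z^*$.

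Both algorithms are invariant under affine changes of variables. We may therefore assume $z^*=0$ and $z=(u,w,r)$; this affects (4) only through constants independent of $\varepsilon$. Now $\gamma^Tz=-w$. Put

$$Q(u)=u_1^2-u_2^2,\qquad D=\varepsilon\,\mathrm{diag}(1,2),\qquad \psi(u)=\tfrac12u^TDu.$$

Replace the inactive functions by their linearizations. Omitting the constant $f(z^*)$, define

$$
f(z)=-w-Q(u)+\tfrac12\|z\|^2,\qquad c(z)=Cz+Q(u)\,Cv-\psi(u)\,\sigma^0.\tag{5}
$$

The first-order data are unchanged. For any branch multiplier $\lambda$ and scalar $\tau$,

$$
L(z,\tau\lambda)=\tfrac12\|z\|^2+(\tau-1)\big(w+Q(u)\big)+\tau(\lambda^T\sigma^0)\,\psi(u).\tag{6}
$$

Lemma 4.1 gives $(\lambda^j)^T\sigma^0=j$. Since the multipliers are bounded, (i) follows with $B^*=I$. The $uu$-block of the Hessian for $\lambda^j$ is $A_j$.

*One iteration.* Suppose that branch $j$ is selected at $z=(u,w,0)$, where $|w|\le M\|u\|^2$ and $\|u\|$ is small in terms of $M$ and $\varepsilon$. Suppose also that $B$ is positive definite, $\|B\|\le4$, $B^{uu}=I+O(\varepsilon)$, and $B$ does not couple $r$ with $(u,w)$.

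First minimize the objective of Step 3 subject only to the linearization of $w+Q(u)+j\psi(u)=0$. The solution has $r_+=0$. Write $s=u_+-u$, and let
$$\hat Q=Q(u_+)-Q(s),\qquad \hat\psi=\psi(u_+)-\psi(s)$$
be the linearized values of $Q$ and $\psi$. With multiplier $\tau$, the optimality conditions are

$$
\begin{aligned}
B^{uu}s+B^{uw}(w_+-w)+\big[A_j+(\tau-1)(\nabla^2Q+jD)\big]u&=0,\\
B^{wu}s+B^{ww}(w_+-w)+w+(\tau-1)&=0,\\
w_++\hat Q+j\hat\psi&=0.
\end{aligned}
$$

The third equation gives $w_+=O(\|u\|^2+\|u\|\|s\|)$. The second then gives $\tau-1=O(\|u\|+\|s\|)$. Substituting in the first, we obtain

$$
s=O(\|u\|),\qquad \tau=1+O(\|u\|),\qquad |w_+|\le M_0\|u\|^2,\tag{7}
$$

with $M_0\ge1$ independent of $M$. The first equation also gives $u_+=O(\varepsilon\|u\|)$, so $\hat\psi<0$.

At this solution the linearization of the whole vector $c$ equals
$$(w_++\hat Q)\,Cv-\hat\psi\,\sigma^0=-\hat\psi\,(\sigma^0+jCv)=-\hat\psi\,\sigma^j .$$
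This vector lies in $S_j$ and is orthogonal to $\tau\lambda^j\in S_j^*$. We have therefore found the unique solution of the subproblem in Step 3, with multiplier $\tau\lambda^j$.

This multiplier is unique. Indeed, the $(w,r)$-columns of $c'(z)$ are constant and the $u$-columns of $C$ vanish, so any multiplier $\lambda$ satisfies $C^T\lambda=\tau\gamma$. Then $\lambda/\tau$ is an element of $\Lambda_j$ orthogonal to $\sigma^j$, and hence equals $\lambda^j$.

By (6) and (7), Lemma 3.1 applies with $A=A_j$. The vectors $d$, $Bd$ and $t$ have no $r$-component, so $B_+$ does not couple $r$ with $(u,w)$ either.

*The next branch.* Adding the quadratic remainder to the linearization gives
$$c(z_+)=-\hat\psi\,\sigma^j+Q(s)\,Cv-\psi(s)\,\sigma^0.$$
For $i\in\beta$ we have $\sigma^0_{F_i}=\sigma^1_{G_i}=0$ and $0\le\sigma^1_{F_i},\sigma^0_{G_i}\le\delta_i$. Consequently

$$
F_i(z_+)-G_i(z_+)=\delta_i\big(Q(s)+O(\varepsilon\|u\|^2)\big).\tag{8}
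$$

So branch $1$ belongs to $\mathcal A(z_+)$ if $s$ is near the axis $e_1$, and branch $0$ does if $s$ is near $e_2$. Our run selects that branch.

Any other admissible branch differs from it only at indices with $\delta_i=0$, where both components of $\sigma^j$ vanish. If all multipliers are unique, Lemma 4.1(ii) shows that such a branch yields the same subproblem solution and multiplier. Thus (iii) will follow from (ii).

*Induction.* Let $u^0$ be a small nonzero multiple of $(1,2\eta)$, let $z^0=(u^0,2\|u^0\|^2,0)$, and let $B_0=I$. By (5), for $i\in\beta$,
$$F_i(z^0)-G_i(z^0)=\delta_i\big(2\|u^0\|^2+Q(u^0)+O(\varepsilon\|u^0\|^2)\big),$$
so the run starts on branch $1$.

Take $M=4M_0\eta^{-6}$. We claim that, for small $\|u^0\|$, the hypotheses of the single iteration persist and $(u^k,B_k^{uu})$ follows the cycle of Lemma 4.2 in the sense of Remark 3.1.

Suppose this holds up to iteration $k$. By Lemma 3.1(i), the next step is a planar step with error $O(\|u^k\|)$. By Remark 3.1, it satisfies both conclusions of Lemma 4.2. The first conclusion and (8) give the correct next branch. The second conclusion and (7) give $|w^{k+1}|\le M\|u^{k+1}\|^2$ and $\sum_{l\le k}\|u^l\|\le2\|u^0\|$. Lemma 3.1(ii) then gives $B_{k+1}^{ww}\le2$. Since $B_{k+1}$ is positive definite and $B_{k+1}^{uu}=I+O(\varepsilon)$, it follows that $\|B_{k+1}\|\le4$. This proves the claim.

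As $\|z^k\|=\|u^k\|(1+O(\|u^k\|))$, we obtain (4).

*Exact Hessians.* For PSQP put $a=1+\varepsilon$, and use (5) with
$$Q(u)=-u_1u_2,\qquad A_1=I+D=\mathrm{diag}(a,1/a).$$
Choose $z^0$ as before, but with $u^0$ of slope $1/2$.

Consider the first two formulas of (3) when $u$ has slope $x$ near $1/2$. With $B=I$ and $A=A_1$, the step has slope $x/a^2$ and $u_+$ has slope $-x/a$. Continuing with $B=A_1$ and $A=I$, the step has slope $-ax$ and $u_+$ has slope $x$ again. Each step multiplies $\|u\|$ by $\varepsilon(1+O(\varepsilon))$.

At both steps $\psi(s)$ is positive and of order $\varepsilon\|u\|^2$, so $\hat\psi<0$ and the analysis of one iteration remains valid. The values $Q(s)$ are of order $\|u\|^2$, first negative and then positive. By (8) the branches alternate.

By (6) and (7), the actual iterations differ from these ideal ones by relative errors $O(\|u^k\|)$, with constants depending on $\varepsilon$. These errors sum to $O(\|u^0\|)$. For small $u^0$, the slope at even iterations therefore stays near $1/2$, and (4) follows. □

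**Example 4.1** With $Q$ and $\psi$ as above, consider the problem in five variables

$$
\begin{array}{ll}\min & \frac12\|(u,w,r,y)\|^2-w-Q(u)\\ \text{subject to}& r\ge0,\quad y-w-Q(u)-\psi(u)\ge0,\\ &0\le r+w+Q(u)\ \perp\ y\ge0.\end{array}
$$

Its two branches at the origin have the unique multipliers $\lambda^0=(1,0,-1,0)$ and $\lambda^1=(0,1,0,-1)$. It has the form (5), with $v$ the unit vector along $w$, $\sigma^0=(0,1,0,0)$ and $\sigma^1=(0,0,1,0)$. These vectors satisfy the conclusions of Lemma 4.1 with $\delta_1=1$. Thus (4) occurs in the format $G=y$ of [4], with one complementarity constraint and no ties in Step 2.

The linear part of this example is a borderline variant of the example of Scheel and Scholtes [14] of a minimizer that is not strongly stationary.

## 5 Loss of Stability

In Section 4 the branch Hessians were close to each other, and the starting points were special. We now show that a larger difference between the Hessians can drive the iterates away from the solution, from an open set of initial data.

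For $\theta>0$ let $v_1,v_2\in\Re^2$ be the unit vectors at angles $\theta/2$ and $-\theta/2$, and put

$$Q_1(u)=-u_1(u_2+0.46\,\theta u_1),\qquad Q_2(u)=u_1(u_2-0.46\,\theta u_1).$$

Let $z=(u,w)\in\Re^{10}$, where $w$ consists of $a_i,b_i,r_i,y_i$ for $i=1,2$. For $K\ge1$ consider

$$
\begin{array}{lll}\min & \frac12\|z\|^2-a_1-a_2\\
\text{subject to}& r_i\ge0,\quad y_i-a_i-\frac92(v_i^Tu)^2\ge0,\quad b_i+Q_i(u)=0,\\
&0\le r_i+a_i+K\big(b_i+Q_i(u)\big)\ \perp\ y_i\ge0, & i=1,2.\end{array}\tag{9}
$$

At $z^*=0$, stationarity forces the five multipliers of block $i$, in the order displayed, to be
$$\big(1-\ell_i,\ \ell_i,\ K(1-\ell_i),\ \ell_i-1,\ -\ell_i\big),\qquad 0\le\ell_i\le1.$$
If a branch imposes $F_i=0$, the last entry must be nonnegative, so $\ell_i=0$. If it imposes $y_i=0$, the fourth entry must be nonnegative, so $\ell_i=1$. Each of the four branches thus has a unique multiplier, for which

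$$L=\tfrac12\|z\|^2+\tfrac92\sum_i\ell_i(v_i^Tu)^2 .$$

All branch Hessians are at least $I$, and one of them equals $I$. On each branch $f\ge L\ge\frac12\|z\|^2$, so the origin is the unique global minimizer. Every branch therefore satisfies the hypotheses of [4] by itself; only condition (b) fails.

**Proposition 5.1** *There are $\theta,K,\varrho>0$ such that the following holds for problem (9). Suppose that*

$$
0<\|u^0\|<\varrho,\qquad \angle(u^0,v_2)<\theta/200,\qquad \|w^0\|<\theta^2\|u^0\|^2,\qquad \|B_0-I\|<\|u^0\|.\tag{10}
$$

*Run PSQP, or QN-PSQP with any parameters $\phi_k\in[0,1]$. Until $\|u^k\|$ first exceeds $\varrho$, the set $\mathcal A(z^k)$ is a singleton and*

$$
\frac{\|u^{k+1}\|}{\|u^k\|}\in\begin{cases}[8.95,\ 9.05],&k\text{ even},\\ [0.895,\ 0.905],&k\text{ odd}.\end{cases}\tag{11}
$$

*In particular, every such run leaves the ball of radius $\varrho$ about the solution, however close to the solution it starts.*

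The planar part of the argument is the next lemma, proved in the Appendix. In this section $A_i=I+9v_iv_i^T$.

**Lemma 5.1** *For small $\theta$, the cycle $A_1,I,A_2,I$ has a trap containing all states with $\angle(u,v_2)\le\theta/200$ and $B=I$. From any state in the trap:*

(i) *the slopes of the four steps, divided by $\theta$, lie in $[0.39,0.44]$, $[0.49,0.84]$, $[-0.44,-0.39]$ and $[-0.84,-0.49]$, in that order;*

(ii) *the ratios $\|u_+\|/\|u\|$ are alternately $9+O(\theta^2)$ and $0.9+O(\theta^2)$;*

(iii) *all vectors $u$ have slope $O(\theta)$, and all matrices $B$ have eigenvalues in $[0.9,11]$.*

*The same holds if the update in (3) is replaced by $B_+=A$, with a small neighbourhood of the stated initial states as the trap.*

**Proof of Proposition 5.1.** On a given branch, changing $K$ adds a multiple of an equality constraint to another constraint. This changes neither the subproblem solution nor the function $L(\cdot,\lambda_+)$. So we may estimate the subproblems with $K=0$. Constants written $O(\cdot)$ in this proof are independent of $\theta$ and $K$. We choose $\theta$ first, then $K$, and finally $\varrho\le\theta$.

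*The subproblem.* Write $Z=B^{wu}$ and $W=B^{ww}-I$. Suppose that $\|u\|$ is small and
$$I/2\preceq B\preceq20I,\qquad \|w\|\le\|u\|,\qquad \|Z\|,\ \|W\|\le2\|u\|.$$
Let $\lambda^*$ be the multiplier at the origin of the selected branch $J$. We claim that, for an absolute constant $M_1\ge1$,

$$
\|w_+\|+\|\lambda_+-\lambda^*\|\le M_1\|u\|^2.\tag{12}
$$

Drop the zero $u$-components of $C$ and $\gamma$, and put $s=u_+-u$. The linearized constraints read $Cw_++\hat q\in S_J$, where $\hat q=O(\|u\|^2+\|u\|\|s\|)$. By inspection of (9), they have a solution with $s=0$ and $w_+=O(\|u\|^2)$. Its objective value in Step 3 is $O(\|u\|)$. Every feasible point satisfies $\gamma^Tw_+\ge-\hat q^T\lambda^*$. The optimal step therefore obeys $\|d\|^2=O(\|u\|(1+\|d\|))$, and so it is small.

The $w$-rows of the optimality conditions are
$$\gamma+p+w_+=C^T\lambda_+,\qquad p=Zs+W(w_+-w).$$
Thus $(w_+,\lambda_+)$ is a KKT pair for minimizing $(\gamma+p)^Tw+\frac12\|w\|^2$ subject to $Cw+\hat q\in S_J$. The set of these pairs is a polyhedral multifunction of $(p,\hat q)$, and its value at zero is $\{(0,\lambda^*)\}$. Robinson [13] proved that polyhedral multifunctions are locally upper Lipschitz. Hence
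$$\|w_+\|+\|\lambda_+-\lambda^*\|=O(\|p\|+\|\hat q\|).$$
After absorbing the term $Ww_+$, the right side is $O(\|u\|^2+\|u\|\|s\|)$. The $u$-rows now give $s=O(\|u\|)$, which proves (12).

*Induction.* We show that, while $\|u^k\|\le\varrho$, the pair $(u^k,B_k^{uu})$ follows the cycle of Lemma 5.1 in the sense of Remark 3.1, and

$$
\|w^k\|\le2M_1\|u^k\|^2,\qquad \|Z_k\|,\ \|W_k\|\le2\|u^k\|.\tag{13}
$$

For $k=0$, (13) follows from (10). Moreover $F_i-y_i=K\big(Q_i(u^0)+O(\theta^2\|u^0\|^2)\big)$ at $z^0$. This is positive for $i=1$ and negative for $i=2$. So the first branch is uniquely determined and has Hessian $A_1$.

Assume the assertions up to iteration $k$. By (12), Lemma 3.1(i) applies to QN-PSQP. For PSQP the same estimate of $u_+$ holds, and $B_+^{uu}$ is within $O(\|u\|^2)$ of the current Hessian in the cycle. For small $\varrho$, Lemma 5.1 and Remark 3.1 give (11). With (12), this gives the first part of (13) for $k+1$. It also gives
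$$\|u^0\|\le\|u^{k+1}\|,\qquad \sum_{l\le k}\|u^l\|=O(\|u^{k+1}\|).$$

For PSQP we have $Z_{k+1}=0$ and $W_{k+1}=0$. For QN-PSQP, the correction in (2) is a combination of outer products of $t$ and $Bd$ with coefficients $O(\|u\|^{-2})$. The $w$-parts of these two vectors are $O(\|u\|^2)$, and their $u_2$-components are $O(\theta\|u\|)$. Therefore
$$W_+-W=O(\|u\|^2),\qquad (Z_+-Z)e_2=O(\theta\|u\|).$$
Summing over the iterations shows that $\|W_{k+1}\|$ and $\|Z_{k+1}e_2\|$ are at most $(1+O(\theta))\|u^{k+1}\|$.

The $w$-rows of the secant equation read $Z_{k+1}s=-W_{k+1}(w^{k+1}-w^k)$, and the right side is $O(\|u^k\|^3)$. Since $s$ has slope $O(\theta)$ and $\|s\|\ge0.09\|u^k\|$, we get $Z_{k+1}e_1=O(\theta\|u^{k+1}\|)$. For small $\theta$ this completes (13).

It remains to identify the next branch. The linearized equality constraints hold at $z^{k+1}$, so $b_i+Q_i(u)=Q_i(s)$ there. By (12),
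$$F_i(z^{k+1})-y_i^{k+1}=KQ_i(s)+O(\|u^k\|^2).$$
Lemma 5.1(i) gives $|Q_i(s)|\ge0.01\,\theta\|s\|^2$. If $K$ is a large multiple of $1/\theta$, the signs of $Q_1(s)$ and $Q_2(s)$ determine the branch uniquely. Its Hessian is $A_1$ if the slope of $s$ is below $-0.46\theta$, is $A_2$ if the slope is above $0.46\theta$, and is $I$ otherwise. By Lemma 5.1(i), this is the next Hessian in the cycle.

Finally, (11) gives $\|u^{k+2}\|\ge8\|u^k\|$, so $\|u^k\|$ eventually exceeds $\varrho$. □

**Remark.** Proposition 5.1 says nothing about the iterates after they leave the ball. In Example 4.1 and in (9), SQP on any one fixed branch is locally superlinearly convergent [1]. The failures come from carrying curvature information across branches. Our results do not address methods that freeze the branch, or that keep a separate matrix for each piece as Kojima and Shindo [5] do for piecewise smooth equations. Uniqueness of the multiplier on each branch, which is the ordinary SMFCQ [6], holds in both examples.

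## 6 Appendix: Proofs of Lemmas 4.2 and 5.1

**Proof of Lemma 4.2.** Since $B_+s=As$, a planar step gives $B_+=A+\mu\,nn^T$, where $0\ne n\perp s$.

For DFP, the quadratic forms $B_+$ and $B$ agree on the line orthogonal to $As$. For BFGS, they agree on the line orthogonal to $As/\sqrt{s^TAs}+Bs/\sqrt{s^TBs}$. If $\nu$ spans the relevant line, then

$$
\mu=\frac{\nu^T(B-A)\nu}{(n^T\nu)^2}.\tag{14}
$$

The number $\mu$ is affine in $\phi$. So an estimate of $\mu$ that holds for both BFGS and DFP holds for the whole class.

*Three steps with one Hessian.* Let $A^\circ=\mathrm{diag}(a^\circ,b^\circ)=I+O(\varepsilon)$ and
$$A=\mathrm{diag}(a,b)=A^\circ+\varepsilon\,\mathrm{diag}(p,q),\qquad (p,q)=(1,2)\text{ or }(-2,-1).$$
In both cases $q-p=1$. Start from $u=(1,x)$ and $B=A^\circ+R$, where
$$\eta\le|x|\le9\eta,\qquad R_{11},R_{12}=O(\eta^5),\qquad R_{22}=O(\eta^4).$$
Put $\rho=(R_{12}+xR_{22})/\varepsilon=O(\eta^3)$.

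All Hessians and quasi-Newton matrices below have diagonal entries $1+O(\eta^2)$ and off-diagonal entries $O(\eta^3)$. Such a matrix, or its inverse, changes a slope or co-slope of size $O(\eta)$ by $O(\eta^3)$. This fact locates $\nu$ in (14).

*First step.* We have $(B-A)u=-\varepsilon\big(p+O(\eta^3),\ qx-\rho\big)$. By (3), the new vector $u$ has slope
$$\xi=\frac{a^\circ}{b^\circ}\cdot\frac{qx-\rho}{p}+O(\eta^4).$$
The step has slope $x_1=x+O(\eta^3)$, so $\xi-x_1=x/p+O(\eta^3)$. With $\nu=(O(\eta),1)$, formula (14) gives
$$B_1=A+\varepsilon\mu_1n_1n_1^T,\qquad n_1=(-x_1,1),\qquad \mu_1=-q+O(\eta^2).$$

*Second step.* Rescale $u$ to $(1,\xi)$. Then $u_+=\varepsilon\mu_1(\xi-x_1)B_1^{-1}n_1$. This vector has co-slope $-x+O(\eta^3)$ and second component $-q\varepsilon x/p+O(\eta^5)$. The step therefore has slope
$$x_2=\xi+q\varepsilon x/p+O(\eta^5).$$
Again $\nu=(O(\eta),1)$, and
$$B_2=A+\varepsilon\mu_2n_2n_2^T,\qquad n_2=(-x_2,1),\qquad \mu_2=-q+O(\eta^2).$$

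*Third step.* Now $u_+=\varepsilon\mu_2(n_2^Tu)B_2^{-1}n_2$. This vector is parallel to $A^{-1}n_2$, so its co-slope is exactly $x'=-(b/a)x_2$. The step has co-slope $-x+O(\eta^3)$. Hence its normal $n_3$ and the vector $\nu$ both have the form $(1,x+O(\eta^3))$. Since $n_2^T\nu=-x/p+O(\eta^3)$, formula (14) gives
$$B_3=A+\varepsilon\mu_3n_3n_3^T,\qquad \mu_3=-qx^2/p^2+O(\eta^4).$$

Up to factors $1+O(\eta^2)$, the three ratios $\|u_+\|/\|u\|$ are

$$
|p|\,\varepsilon,\qquad |qx/p|\,\varepsilon,\qquad |q|\,\varepsilon.\tag{15}
$$

Now exchange the two coordinates. The vector $u$ has slope $x'$, and $R'=B_3-A$ satisfies the order conditions imposed on $R$. Its associated quantity is $\rho'=\mu_3(x+x'+O(\eta^3))$. Using $ba^\circ/(ab^\circ)=1+\varepsilon+O(\eta^4)$, we obtain

$$
x'=-\frac qp(1+2\varepsilon)x+\frac\rho p+O(\eta^4),\qquad \rho'=\frac{q}{p^3}x^3+O(\eta^5).\tag{16}
$$

*The trap.* Let $\mathcal K$ consist of the states $u=(1,x)$, $B=I+R$ with

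$$\eta\le x\le4\eta,\qquad -65\eta^3\le\rho\le\eta^3,\qquad |R_{11}|,|R_{12}|\le200\eta^5,\qquad |R_{22}|\le200\eta^4 .$$

The first half of the cycle has $(p,q)=(1,2)$. After the exchange of coordinates, the second half has $(p,q)=(-2,-1)$. Applying (16) twice returns us to the original coordinates, with

$$x''=x+4\varepsilon x-x^3-\tfrac12\rho+O(\eta^4),\qquad \rho''=-x^3+O(\eta^5),$$
$$R''_{11}=O(\eta^6),\qquad R''_{12}=-2\varepsilon x^3+O(\eta^7),\qquad R''_{22}=\varepsilon x^2+O(\eta^6).$$

For small $\eta$, the bounds on $\rho''$ and $R''$ hold strictly. Writing $x=\eta X$, we have
$$\frac{x''-x}{\eta^3}=4X-X^3-\frac{\rho}{2\eta^3}+O(\eta).$$
The right side is bounded. It exceeds $2$ for $X$ near $1$ and is below $-15$ for $X$ near $4$. Hence $\eta<x''<4\eta$, and $\mathcal K$ is a trap.

The directions found above give (i). By (15), the six ratios are asymptotic to $\varepsilon,\ 2x\varepsilon,\ 2\varepsilon,\ 2\varepsilon,\ x\varepsilon,\ \varepsilon$, which gives (ii). □

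**Proof of Lemma 5.1.** Rotate the coordinates so that $v_1=e_1$. Then $A_1=\mathrm{diag}(10,1)$, and $v_2$ lies at angle $-\theta$. Write $H=B^{-1}$ and
$$u=(1,\xi\theta),\qquad H_{12}=\chi\theta,\qquad H_{22}=1+\omega .$$
Let $\mathcal K$ be defined by

$$|\xi+1|\le0.01,\qquad 0\le\omega\le0.02,\qquad \omega-\theta\le\chi\le1.5\,\omega+\theta,\qquad |H_{11}-1|\le\theta^2.$$

By symmetry, it suffices to consider the steps with Hessians $A_1$ and $I$, followed by the reflection that exchanges $v_1$ and $v_2$. We show that this map sends $\mathcal K$ into its interior.

For a step $s$ of slope $x\theta$ and $t=As$, the inverse forms of the two updates give

$$
\begin{aligned}
\text{BFGS:}\quad&\Delta H_{22}=2x\theta\,\Delta H_{12}-x^2\theta^2\,\Delta H_{11},\\
\text{DFP:}\quad&\Delta H_{22}=\frac{s_2^2}{s^Tt}-\frac{(Ht)_2^2}{t^THt}.
\end{aligned}\tag{17}
$$

The first identity holds because BFGS leaves the quadratic form $H$ unchanged on $s^\perp$. The matrix (2) increases with $\phi$. So for every $\phi$, the change $\Delta H_{22}$ is at least the DFP value and at most the BFGS value.

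In both steps below, the secant equation $H_+t=s$ gives $(H_+)_{12}=O(\theta)$. By (17), $\Delta H_{22}=O(\theta^2)$. The secant equation then determines the other entries of $H_+$ to the accuracy we need.

*The two steps.* Let $x_l\theta$, $\xi_l\theta$ and $\chi_l\theta$ denote the slope of step $l$, the slope of the resulting $u$, and the resulting $H_{12}$. Put $P=10\chi+\omega\xi$. All formulas in this paragraph hold up to $O(\theta^2)$. The step with $A_1$ multiplies $u_1$ by $-9$ and gives
$$x_1=\frac{\xi+P}{10},\qquad \xi_1=\frac P9,\qquad \chi_1=-\frac{\omega x_1}{10},\qquad H_{11}=\frac1{10}.$$
The step with $I$ multiplies $u_1$ by $0.9$ and gives
$$x_2=10\big(\chi_1+(1+\omega)\xi_1\big),\qquad \xi_2=-\frac{\chi_1+\omega\xi_1}{0.9},\qquad \chi_2=-\omega x_2 .$$

After the second step, the secant equation also gives $H_{11}=1+\omega x_2^2\theta^2+O(\theta^4)$.

On $\mathcal K$ we have $8.99\,\omega-10\theta\le P\le14.01\,\omega+10\theta$. Hence $x_2\ge-12\theta$ and, up to $O(\theta)$,

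$$
\begin{gathered}
-0.101\le x_1\le-0.07,\qquad 0\le\chi_1\le0.00021,\qquad 0\le\xi_1\le0.032,\\
0\le x_2\le0.33,\qquad -0.001\le\xi_2\le0 .
\end{gathered}\tag{18}
$$

In the original coordinates the step slopes are $(\frac12+x_l)\theta+O(\theta^3)$. Assertions (i)–(iii) therefore follow once $\mathcal K$ is shown to be a trap.

*The reflection.* Its matrix has rows $(\cos\theta,-\sin\theta)$ and $(-\sin\theta,-\cos\theta)$. It changes $H_{22}$ by $(2\chi_2-\omega)\theta^2+O(\theta^4)$, and produces
$$\xi'=-1-\xi_2+O(\theta^2),\qquad \chi'=\omega(1+x_2)+O(\theta^2),\qquad H_{11}'=1+\omega(1+x_2)^2\theta^2+O(\theta^4).$$
Also $\omega'=\omega+O(\theta^2)$. By (18) and $\omega x_2\ge-0.24\,\theta$, the conditions on $\xi'$, $\chi'$ and $H'_{11}$ hold strictly.

It remains to prove $0<\omega'<0.02$. This is immediate for $\theta<\omega<0.015$.

If $\omega\ge0.015$, use the BFGS bound in (17) for both steps. With (18) we get

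$$
\begin{aligned}
\frac{\omega'-\omega}{\theta^2}&\le\big[2x_1(\chi_1-\chi)+0.9x_1^2\big]+\big[2x_2(\chi_2-\chi_1)-0.9x_2^2\big]+\big[2\chi_2-\omega\big]+O(\theta)\\
&\le\big[0.303\,\omega+0.0092\big]+0-\omega+O(\theta)\ <\ 0 .
\end{aligned}
$$

If $\omega\le\theta$, then $\chi$, $\chi_1$, $\chi_2$ and $x_2$ are all $O(\theta)$. The DFP bound in (17) gives
$$\frac{\omega'-\omega}{\theta^2}\ge\frac{x_1^2}{10}-\frac{x_1^2}{100}+O(\theta)>0 .$$
Thus $\mathcal K$ is a trap.

*The update $B_+=A$.* Starting from $B=I$, the first step has $x_1=\xi/10$ and produces $u$ parallel to $v_1$. The second step has $x_2=0$, keeps that direction, and ends with $B=I$. The next two steps are the mirror images of these with $\xi=-1+O(\theta^2)$. So the full cycle sends each stated initial state to $(\Re v_2,I)$, and (i)–(iii) hold with room to spare. By continuity, a sufficiently small compact neighbourhood of these initial states is a trap with the same properties. □
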